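# Tracking Linear-threshold Concepts with Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Mesterharm (2003) proved that Winnow tracks a shifting linear-threshold concept with $O(H\ln(\lambda/(\delta\zeta))/\delta^2+N/\delta)$ mistakes. Here $H$ measures the total movement of the concept, $\delta$ is the margin, $N$ is the noise, $\lambda$ bounds the 1-norm of the instances, and $\zeta$ is the smallest positive attribute value. Winnow is inexpensive because it is *local*: a trial touches only the data stored with its active attributes. We show that for $\lambda\ge2$, $\delta\le 1/6$ and $H$ sufficiently large, the best mistake bound of any local learner is $\Theta(H\ln\lambda/\delta^2+N/\delta)$. The lower bound allows unlimited storage at each attribute, unlimited computation, randomization, and $S$ bits of shared memory, provided $H\ge(S+1)2^{O(1/\delta^2)}$. With three active attributes it holds for a fixed concept, on noise-free sequences where an unrestricted learner makes only $O(H\ln(1/\delta))$ mistakes. With two active Boolean attributes and no noise, a fixed concept costs a local learner $\Theta(H/\delta)$ mistakes, while a shifting one costs $\Theta(H/\delta^2)$. For small $\delta$ we also prove a lower bound of $\Omega(H/(\delta^2\ln(1/\delta)))$ that uses $\ln^3(1/\delta)$ active attributes and needs $H/(S+1)$ only polynomial in $1/\delta$.

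**Keywords:** Winnow, Concept Tracking, Lower Bounds, Sparse Instances, Local Algorithms

## 1. Introduction

This paper determines how far the mistake bound of tracking Winnow can be improved by learners that, like Winnow, work only on the active attributes of each instance.

We use the on-line model of Littlestone (1988). On each trial the learner is shown an instance in $[0,1]^n$, guesses its label, and is then told the answer. The labels come from a linear-threshold function whose nonnegative weights may move between trials. Mesterharm (2003) showed that Winnow with a minimum weight makes

$$O\left(\frac{H\ln(\lambda/(\delta\zeta))}{\delta^2}+\frac N\delta\right) \tag{1}$$

mistakes in this setting. The bound does not involve $n$, and neither does the work per trial, since an attribute with value zero is never read or updated. We call a learner with this access pattern *local*. Other examples are the Perceptron, diagonal AdaGrad (Duchi et al., 2011), the per-coordinate methods used in click prediction (McMahan et al., 2013), and rating systems that update only the players in the current match.

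The expensive factor in (1) is $1/\delta^2$, and on sparse instances there is reason to hope that it can be reduced. Bullins et al. (2026) determine the sequential fat-shattering dimension of the 1-norm ball against instances of bounded 2-norm. For a fixed concept without noise, their result gives an unrestricted learner a bound of order $H\sqrt\lambda/\delta$, up to logarithmic factors. One might try to obtain such a gain locally by storing more with each attribute, such as a step size, a posterior distribution, or a list of past examples.

We show that this is impossible in the worst case. Once $H$ is large enough in terms of $\delta$ and the amount of shared memory, every local learner makes $\Omega(H\ln\lambda/\delta^2+N/\delta)$ mistakes, for every $\lambda\ge2$ and $\delta\le1/6$. This remains true if attributes exchange their complete histories whenever they occur together. A change to Winnow's prediction rule achieves a matching upper bound. So in this range, the only improvement to (1) available to local learners, beyond constants, is to delete $\delta\zeta$ from the logarithm.

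A second contribution concerns the cost of shifting. Winnow has nearly the same bound for fixed and shifting concepts. Our results show that the optimal local bounds also agree when three or more attributes can be active. With two active Boolean attributes and no noise, they differ by a factor of order $1/\delta$.

The closest earlier lower bound is the one for shifting disjunctions by Auer and Warmuth (1998), which Mesterharm (2003) adapted to sparse instances. It has order $H\ln\lambda+N$ and does not address small margins. Sabato et al. (2015) prove nearly tight bounds for fixed low-threshold classifiers under hinge loss, with no restriction to sparse instances. Kivinen et al. (1997) prove lower bounds for learners with an additive update rule, and Marsden et al. (2022) prove them for convex optimization with limited total memory. We restrict neither the form of the update nor the total memory. Our method is closer to the indistinguishability arguments of distributed computing (Angluin, 1980; Kuhn et al., 2016). Other borrowed tools are credited where they are used.

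Section 2 defines the model and states the main theorem, and Section 3 proves it. Section 4 compares local and unrestricted learners and gives hard problems of polynomial size. Section 5 treats two active attributes and rating systems. Section 6 lists open questions.

## 2. Problem Statement and Solution

We write labels as $y^t\in\{-1,+1\}$. Attribute $i$ is *active* in the instance $X^t$ if $x_i^t>0$.

### 2.1 Algorithms

A *local learner with an $S$-bit register* has one cell for each attribute and one shared register. A cell can hold any amount of data. Trial $t$ proceeds as follows.

1. The learner reads $t$, the instance $X^t$, the register, and the cells of the active attributes.
2. It predicts a label and receives $y^t$.
3. It overwrites the register and the cells that it read.

The prediction and the new contents are arbitrary functions of what has been read or received. The learner may update on every trial and may use the names of the attributes. It knows all parameters of the problem and can consult a random string at no cost. The register can hold global quantities, such as a bias or a normalizer stored to finite precision. When $S=0$ we call the learner *register-free*.

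Our upper bound uses the following register-free learner. The numbers $\rho_i$ are updated as in tracking Winnow, but they pass through a link function before they are used to predict.

**Initialization.** Set $\varepsilon=1/(2\lambda)$, $\alpha=e^{\delta/20}$, and $\rho_i=\varepsilon$ for all $i$.

**Prediction.** Let $w_i=(\rho_i-\varepsilon)/(1-\rho_i)$. Predict $+1$ if $\sum_i w_ix_i^t\ge1$, and $-1$ otherwise.

**Update.** After a mistake, set $\rho_i\leftarrow\max(\varepsilon,\alpha^{y^tx_i^t}\rho_i)$ for each active $i$.

We will check that $\rho_i$ always stays below 1.

### 2.2 Concepts

We use the measures of Mesterharm (2003), with a common margin $0<\delta\le1$. A concept sequence $C$ assigns a nonnegative weight vector $U^t=(u_1^t,\dots,u_n^t)$ to each trial $t\le T$. The noise on trial $t$ is

$$\aleph^t=\max\bigl(0,\ \delta-y^t(U^t\cdot X^t-1)\bigr).$$

With $U^0=0$, the movement of the sequence is

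$$H(C)=\sum_{t=1}^T\sum_{i=1}^n\max(0,u_i^t-u_i^{t-1}).$$

This is the total increase of the weights. It equals Mesterharm's expression, which is the final weight plus the total decrease. For a fixed concept $U$ it is $\|U\|_1$.

A sequence of trials *has parameters* $(H,N,\lambda,\delta)$ if $\|X^t\|_1\le\lambda$ for all $t$, and some concept sequence has $H(C)\le H$ and $\sum_t\aleph^t\le N$. The number of attributes is not restricted.

### 2.3 Mistake-bound

**Theorem 1** *There are absolute constants $c,\kappa>0$ for which the following hold.*

*(a) Let $0<\delta\le1/6$ and $N\ge0$, let $\lambda\ge2$ and $S\ge0$ be integers, and let $H\ge(S+1)2^{\kappa/\delta^2}$. There is a distribution on sequences with Boolean instances and parameters $(H,N,\lambda,\delta)$ on which every local learner with an $S$-bit register makes at least*

$$c\left(\frac{H\ln\lambda}{\delta^2}+\frac N\delta\right)$$

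*mistakes in expectation. If $\lambda\ge3$, each sequence can be generated by a fixed concept.*

*(b) For all $0<\delta\le1$, $\lambda\ge1$ and $H,N\ge0$, the algorithm of Section 2.1 makes at most*

$$\frac{80H\ln(2\lambda)}{\delta^2}+\frac{2N}{\delta}$$

*mistakes on every sequence with instances in $[0,1]^n$ and parameters $(H,N,\lambda,\delta)$.*

The adversary in part (a) is oblivious. It draws the whole sequence in advance, from a distribution that does not depend on the learner.

## 3. Proof of the Mistake-bound

The first two lemmas reduce the lower bound to the study of register-free learners. We then build hard sequences with three active attributes, obtain the factor $\ln\lambda$, and handle two active attributes. The upper bound comes last. We identify a Boolean instance with its set of active attributes.

Call trial $s$ an *ancestor* of trial $t$ if there are trials $s=t_0<t_1<\dots<t_r=t$, with $r\ge1$, such that each consecutive pair shares an active attribute. The *view* of trial $t$ consists of its time and instance, together with the times, instances and labels of its ancestors.

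**Lemma 2** *The prediction of a deterministic register-free local learner on a trial is a function of the view of that trial.*

**Proof** We show by induction on $t$ that the view determines the cells read on trial $t$. The view shows whether an active attribute has been active before. If it has not, its cell has the initial contents. Otherwise the cell was last written on an ancestor $s$. The view of $t$ contains the view and the label of $s$, and by induction these determine what was written. ■

Call a distribution on sequences of exactly $G$ trials *hard* if every deterministic register-free local learner makes at least $G/4$ mistakes on it in expectation. The next lemma shows that a register is of little use when many hard problems are interleaved. Its proof is a direct-sum argument of the kind used in information complexity (Bar-Yossef et al., 2004).

**Lemma 3** *Let $\mathcal D$ be a hard distribution of length $G$. Suppose that each of its sequences is noise-free for some concept sequence with $H(C)\le h$. Let $H\ge h(32GS+1)$. Then $\lfloor H/h\rfloor$ independent copies of $\mathcal D$, on disjoint attributes, can be interleaved so that every local learner with an $S$-bit register makes at least $GH/(16h)$ mistakes in expectation. The interleaved sequence is noise-free with $H(C)\le H$. Its concept is fixed if the concepts of the copies are fixed.*

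**Proof** Let $m=\lfloor H/h\rfloor$, so that $m>32GS$ and $m\ge H/(2h)$. Let $Y_1,\dots,Y_m$ be the copies. Make $G$ passes, and in pass $g$ present trial $g$ of $Y_1,\dots,Y_m$ in that order. Concatenating the weight vectors gives the claims about the concept.

By fixing the random string, we may assume the learner is deterministic. Let $Z$ list the contents of the register at the start of each pass. It has at most $GS$ bits. Put $W_k=(Z,Y_1,\dots,Y_{k-1})$. Since the copies are independent, the chain rule for mutual information gives

$$\sum_{k=1}^m I(Y_k;W_k)=\sum_{k=1}^m I(Y_k;Z\mid Y_1,\dots,Y_{k-1})\le GS\ln2 .$$

The variable $W_k$ determines the register just before every trial of copy $k$. Indeed, the cells of the first $k-1$ copies are touched only by their own trials. So $W_k$ suffices to simulate the first $k-1$ trials of pass 1, then those of pass 2, and so on.

For each value $w$ of $W_k$, let $A_w$ be the learner for copy $k$ that uses these $G$ register values as built-in constants. It is register-free and local. The original learner's mistakes on copy $k$ are exactly those of $A_{W_k}$ on $Y_k$.

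If $W_k$ and $Y_k$ were independent, the expected number of these mistakes would be at least $G/4$. By Pinsker's inequality, their joint distribution is within total variation distance $\sqrt{I(Y_k;W_k)/2}$ of the product distribution. The number of mistakes lies in $[0,G]$. Summing over $k$ and using concavity of the square root, the expected total is at least

$$mG\left(\frac14-\sqrt{\frac{GS\ln2}{2m}}\right)\ge\frac{mG}{8}\ge\frac{GH}{16h}.\qquad ■$$

We now turn to the main construction. A typical attribute must take part in about $1/\delta^2$ unpredictable trials, although its weight is fixed and bounded. To arrange this, we keep attributes in groups whose members have indistinguishable histories. Each round splits a group in two and changes its distribution of weights only slightly. The following identity makes this possible. Arranging given distributions so that they have a constant sum is the idea behind complete mixability (Wang and Wang, 2011).

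Fix an integer $R\ge2$. For $0\le k\le2R+2$, let $B_k$ be the multiset containing $k$ copies of $R$, $2R+2-k$ copies of $0$, and two copies of each of $1,\dots,R-1$. Let $E$ contain $2R$ copies each of $+1$ and $-1$. All these multisets have size $4R$. Sums and multiples of multisets refer to multiplicities.

**Lemma 4** *Let $1\le k\le2R+1$. Then $2B_k=B_{k+1}+B_{k-1}$, and there are multisets $P_k$ and $Q_k$ of triples $(a,b,e)$ such that:*

- *the three coordinates of $P_k$ form $B_{k+1},B_{k-1},E$, and each triple has $2(a-b)+e=1$;*
- *the three coordinates of $Q_k$ form $B_{k-1},B_{k+1},E$, and each triple has $2(a-b)+e=-1$.*

**Proof** The multiplicities in $B_k$ are affine in $k$, which gives the first identity. Let $P_k$ consist of

- two copies of $(v+1,v,-1)$ for each $v=0,\dots,R-1$,
- $k-1$ copies of $(R,R,+1)$, and
- $2R+1-k$ copies of $(0,0,+1)$.

Each triple has $2(a-b)+e=1$. The first coordinate takes the value $R$ exactly $k+1$ times, and the second takes it $k-1$ times. Both take each of $1,\dots,R-1$ twice and are otherwise 0. The third takes each sign $2R$ times. To obtain $Q_k$, replace each $(a,b,e)$ by $(b,a,-e)$. ■

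**Lemma 5** *For $0<\delta\le1/6$ there is a hard distribution on $n=2^{O(1/\delta^2)}$ attributes whose length satisfies $n/(216\delta^2)\le G\le n/\delta^2$. Every instance is Boolean with three active attributes. Every sequence is noise-free for a fixed concept in $[0,1]^n$.*

**Proof** Let $R=\lfloor1/(3\delta)\rfloor$ and $K=\lfloor1/(18\delta^2)\rfloor$. Then $R\ge2$ and $1/(36\delta^2)\le K\le(R+1)^2/2$.

*Weights.* Each attribute has a role and a level, which determine its weight.

| Role | Level | Weight |
|---|---|---|
| left | $a\in\{0,\dots,R\}$ | $1/3+\delta(2a-R)$ |
| right | $b\in\{0,\dots,R\}$ | $1/3-\delta(2b-R)$ |
| tie-breaker | $e\in\{-1,+1\}$ | $1/3+\delta e$ |

All weights lie in $[0,2/3]$. An instance with one attribute of each role has total weight $1+\delta(2(a-b)+e)$. It is therefore a noise-free positive instance if its levels lie in $P_k$, and a noise-free negative instance if they lie in $Q_k$.

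*Rounds.* A *team* of index $k$ and multiplicity $r$ is a set of attributes whose left, right and tie-breaker levels form $rB_k$, $rB_k$ and $rE$. Start with one team of index $R+1$ and multiplicity $2^K$. It has $n_0=12R\,2^K$ attributes.

There are $K$ rounds. A team of index $0$ or $2R+2$ is retired and has no more trials. In each round, every other team is partitioned into instances whose levels form $(r/2)P_k+(r/2)Q_k$. Lemma 4 shows that this is possible. Exactly half of the team's instances are positive.

The team then splits into two children. The first child receives the left attributes and tie-breakers of the positive instances, and the right attributes of the negative instances. The second receives the rest. By Lemma 4, these are teams of multiplicity $r/2$ and indices $k+1$ and $k-1$.

The team index of a uniformly chosen attribute is thus a simple random walk, stopped at distance $R+1$ from its start. Its mean squared displacement after at most $K$ steps is at most $K$. So the retired fraction never exceeds $K/(R+1)^2\le1/2$. Each round has between $n_0/6$ and $n_0/3$ trials.

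*Separating the histories.* Replace each attribute $i$ by attributes $(i,x)$, for $x\in\mathbb Z_3^K$. They inherit the role, weight and team memberships of $i$. Replace each instance $\{i_1,i_2,i_3\}$ of round $j$ by the $3^K$ instances

$$\{(i_1,x),\ (i_2,x+\mathbf e_j),\ (i_3,x+2\mathbf e_j)\},\qquad x\in\mathbb Z_3^K,$$

with the same label, where $\mathbf e_j$ is the $j$th unit vector. The instances within a round remain disjoint. We now have $n=3^Kn_0$ attributes and $Kn/6\le G\le Kn/3$ trials, as required.

Suppose attribute $p$ has a trial in round $j$. Its *history after round $j$* is the hypergraph formed by that trial and its ancestors. The hypergraph is rooted at $p$, and each edge is marked with its round and label. After round 0, the history is the single vertex $p$. We claim two things.

1. Every vertex in the history of $(i,x)$ after round $j$ agrees with $x$ in coordinates $j+1,\dots,K$.
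2. Up to isomorphism, the history of $p$ after round $j$ depends only on the role of $p$ and on its team after round $j$.

Both hold for $j=0$. For the inductive step, consider the trial of $p$ in round $j$. Its three attributes come from the parent team, one in each role. Their vectors are pairwise different in coordinate $j$ and equal elsewhere. By claim 1 for $j-1$, their earlier histories are vertex-disjoint, and claim 1 holds for $j$. The new history is the disjoint union of these three histories, with one edge joining their roots. The three isomorphism types are determined by the parent team. The label of the new edge is determined by the role of $p$ and the child that $p$ joins. This proves claim 2.

*Hardness.* Name the attributes by a uniformly random permutation. Present the rounds in order, with an independent uniformly random order inside each round.

Take two trials of the same team in the same round. Each consists of one edge joining three disjoint histories. By claim 2 the two structures are isomorphic, once we omit the label of the trial itself. In both, the names are a uniformly random injection. The times in each round are also a uniformly random injection into the time slots of that round. Hence the two views have the same distribution.

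By Lemma 2, a deterministic register-free learner predicts $+1$ with the same probability on all trials of this team in this round. Half of those trials are positive. Its expected number of mistakes over the whole sequence is therefore exactly $G/2$. ■

To gain the factor $\ln\lambda$, we let one unit of target weight serve several problems. The device is a weighted form of the usual shattering construction for single variables (see Littlestone, 1988).

**Lemma 6** *Suppose a distribution on sequences of a fixed length forces $M$ expected mistakes from every local learner with an $S$-bit register. Suppose its instances are Boolean with at most three active attributes, and each sequence is noise-free for a fixed concept in $[0,1]^n$. Then for every integer $L\ge1$, some distribution forces $LM$ expected mistakes from these learners. Its instances are Boolean with at most $3\cdot2^{L-1}$ active attributes, and each sequence is noise-free for a fixed concept of total weight $n$.*

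**Proof** Draw $L$ independent sequences, with concepts $u^{(1)},\dots,u^{(L)}$. Create attributes $(i,A)$ for $i\le n$ and $A\subseteq\{1,\dots,L\}$, with weights

$$u_{i,A}=\prod_{l\in A}u_i^{(l)}\prod_{l\notin A}\bigl(1-u_i^{(l)}\bigr).$$

For each $i$ these sum to 1. The set $V_{i,l}=\{(i,A):l\in A\}$ has $2^{L-1}$ members and total weight $u_i^{(l)}$.

Present the sequences one after another. In sequence $l$, replace each active attribute $i$ by all of $V_{i,l}$. This preserves every weighted sum.

Condition on the first $l-1$ sequences and on the learner's random string. The sets $V_{i,l}$ are disjoint for different $i$, so we may regard the cells of $V_{i,l}$ as a single cell. During sequence $l$ the learner is then a local learner for the original problem, with an $S$-bit register and fixed initial contents. It makes at least $M$ expected mistakes on that sequence. ■

With two active attributes there is no room for a tie-breaker, and Section 5 shows that no fixed concept will do. We instead use occasional shifts to keep the weights in range.

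**Lemma 7** *Let $0<\delta\le1/6$. In each case below there is a hard, noise-free distribution with $n=2^K$ attributes, $G=Kn/2$ trials, and two active Boolean attributes per trial.*

*(i) $K=\lfloor1/\delta\rfloor$, and the concept is fixed with $H(C)\le n$.*

*(ii) $K=\lfloor1/\delta^2\rfloor$, and the concept shifts with $H(C)\le3n$.*

**Proof** The attributes are the points $s\in\{-1,+1\}^K$. Let $\chi(s)=\prod_ls_l$, and draw $z\in\{-1,+1\}^K$ uniformly. Round $j$ presents, in a fixed order, all pairs $\{s,s'\}$ that differ only in coordinate $j$. If $s_j=+1$, the pair has label $\chi(s)z_j$.

All ancestors of a trial lie in earlier rounds, so a view in round $j$ depends only on $z_1,\dots,z_{j-1}$. By Lemma 2, each prediction is wrong with probability $1/2$. It remains to supply the concepts.

For an attribute $s$, write $\sigma_l=z_ls_l$. During round $j$ its weight is

$$\frac12+\frac\delta2\,\chi(s)f_j(\sigma).$$

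We will choose $f_j$ so that $|f_j|\le1/\delta$ and $f_j(\sigma)-\sigma_j$ does not depend on $\sigma_j$. The weights then lie in $[0,1]$. The pair above has total weight $1+\delta\chi(s)z_j$, so there is no noise.

For (i), take $f_j=\sum_l\sigma_l$ in every round.

For (ii), let $2R+1$ be the largest odd integer not exceeding $1/\delta$. Then $2R+1\ge1/(2\delta)$. Let $\operatorname{clip}$ be projection onto $[-R,R]$. Define a forward walk and a backward walk by

$$F_0=0,\quad F_j=\operatorname{clip}(F_{j-1}+\sigma_j),\qquad D_{K+1}=0,\quad D_j=\operatorname{clip}(D_{j+1}+\sigma_j).$$

The function $f_j=F_{j-1}+\sigma_j+D_{j+1}$ has both required properties. Moreover,

$$f_{j+1}-f_j=(F_j-F_{j-1}-\sigma_j)+(D_{j+2}+\sigma_{j+1}-D_{j+1}).$$

Each bracket has absolute value 1 if the corresponding step was clipped, and is zero otherwise.

Fix $z$ and choose $s$ uniformly, so that $\sigma$ is uniform. Before clipping, each step raises the expected square of a walk by 1. Each clip lowers the square by $2R+1$. Since the final square is nonnegative, each walk is clipped at most $K/(2R+1)$ times in expectation. The total change of all weights after round 1 is therefore at most

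$$n\cdot\frac\delta2\cdot\frac{2K}{2R+1}\le2\delta^2Kn\le2n.$$

The initial weights add at most $n$. ■

For the upper bound we use the Bregman potential of the link function, following Grove et al. (2001) and Herbster and Warmuth (2001). Our link is that of a shifted Bose–Einstein entropy. Its useful feature is that $\ln\rho_i$ stays in an interval of length $\ln(2\lambda)$, however large $w_i$ becomes. Define

$$g(z)=\frac{(z+\varepsilon)(z+1)}{1-\varepsilon},\qquad \Phi(U,w)=\sum_i\int_{u_i}^{w_i}\frac{z-u_i}{g(z)}\,dz\ \ge0 .$$

**Lemma 8** *The algorithm of Section 2.1 keeps every $\rho_i$ in $[\varepsilon,1)$. An update on trial $t$ changes $\Phi(U^t,w)$ by at most $(\delta/20)(\aleph^t-\delta/2)$. Replacing $U$ by another nonnegative vector $U'$ changes $\Phi$ by at most $\ln(2\lambda)\|U-U'\|_1$.*

**Proof** Drop the index $t$. Perform the update continuously, by setting $\rho_i(\tau)=\max(\varepsilon,e^{\tau yx_i}\rho_i)$ for $0\le\tau\le\delta/20$. Differentiation gives $w_i'=yx_ig(w_i)$, except that a demoted weight stops when it reaches 0.

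Let $s=w\cdot X$. Since $\varepsilon\le1/2$ and $0\le x_i\le1$, whenever $s\le3/2$ we have

$$|s'|\le\sum_ix_i^2g(w_i)\le2\left(s^2+\tfrac32s+\varepsilon\lambda\right)\le10.$$

The prediction was wrong, so initially $y(s-1)\le0$. For this quantity to rise from 0 to $\delta/2$ takes time at least $\delta/20$. Hence $y(s-1)\le\delta/2$ throughout the update. In particular, the active weights stay bounded during a promotion, so no $\rho_i$ reaches 1.

A moving coordinate contributes $yx_i(w_i-u_i)$ to $d\Phi/d\tau$. A stopped coordinate contributes 0. For a stopped coordinate $y=-1$ and $w_i=0$, so $yx_i(w_i-u_i)\ge0$. Therefore

$$\frac{d\Phi}{d\tau}\le y(s-1)-y(U\cdot X-1)\le\frac\delta2-\delta+\aleph .$$

Integrating gives the second claim. The third follows from

$$\left|\frac{\partial\Phi}{\partial u_i}\right|=\left|\int_{u_i}^{w_i}\frac{dz}{g(z)}\right|\le\int_0^\infty\frac{dz}{g(z)}=\ln\frac1\varepsilon .\qquad ■$$

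We can now assemble the main theorem.

**Proof of Theorem 1** For (a), choose $\kappa$ so that the assumption on $H$ implies $H\ge h(32GS+1)$ in the applications of Lemma 3 below. This is possible because in each of them $h$ and $G$ are $2^{O(1/\delta^2)}$.

If $\lambda=2$, apply Lemma 3 to Lemma 7(ii) with $h=3n$. This forces at least $H/(192\delta^2)$ expected mistakes.

If $\lambda\ge3$, apply Lemma 3 to Lemma 5 with $h=n$. This forces at least $H/(3456\delta^2)$ expected mistakes, using at most $H$ attributes with fixed weights in $[0,1]$. Now apply Lemma 6 with

$$L=1+\lfloor\log_2(\lambda/3)\rfloor\ge\tfrac13\log_2\lambda .$$

The result has at most $\lambda$ active attributes per trial and a fixed concept of total weight at most $H$. In both cases we obtain $\Omega(H\ln\lambda/\delta^2)$ mistakes without noise.

For the noise term, take one attribute of weight 1 and present it $\lfloor N/\delta\rfloor$ times with independent random labels. Each trial has noise $\delta$ and causes a mistake with probability $1/2$. Use whichever of the two distributions gives the larger bound. Since $H\ln\lambda/\delta^2\ge1$, the rounding affects only the constant.

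For (b), the potential starts at 0, with $U^0=0$ and $w=0$, and is never negative. Also $\sum_t\|U^t-U^{t-1}\|_1\le2H$. If there are $M$ mistakes, Lemma 8 gives

$$0\le2H\ln(2\lambda)+\frac{\delta N}{20}-\frac{\delta^2M}{40}.$$

Solving for $M$ finishes the proof. ■

## 4. Analyzing the Lower Bound

### 4.1 The Cost of Locality

The noise-free sequences constructed for $\lambda=3$ are easy for an unrestricted learner. At most $H$ attributes are ever active, and their weights come from a known set of $O(1/\delta)$ values. The Halving algorithm makes at most $\log_2|\mathcal F|$ mistakes when the target lies in a finite class $\mathcal F$ (Littlestone, 1988). Here that is $O(H\ln(1/\delta))$ mistakes, against $\Omega(H/\delta^2)$ for the local learners of Theorem 1. The number of mistakes per unit of target weight differs exponentially.

The gap is caused by access to information, since a local learner is free to store every example it has seen. On these sequences, the examples that it can reach from the current instance say nothing about the current label.

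### 4.2 Reducing the Size of the Hard Problems

A weakness of Theorem 1(a) is that $H$ must be exponential in $1/\delta^2$. We can make the requirement polynomial if we allow a few more active attributes and give up logarithmic factors.

Lemma 7(i) suggests how. There, the weights encode $K$ secret bits, and each bit can be read from many disjoint pairs of attributes. This is the structure of a locally decodable code (Katz and Trevisan, 2000), and a shorter code gives a smaller hard problem. We use a real-valued matching vector code (Efremenko, 2012; Dvir et al., 2011). The vectors are integer points on a sphere, as in Dvir et al. (2011), an idea that goes back to Behrend (1946).

**Theorem 9** *There are absolute constants $c,\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$, integers $S\ge0$, and $H\ge(S+1)\delta^{-16}$. Some distribution forces at least*

$$\frac{cH}{\delta^2\ln(1/\delta)}$$

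*expected mistakes from every local learner with an $S$-bit register. Its instances are Boolean, with at most $\ln^3(1/\delta)$ active attributes out of at most $H\ln^3(1/\delta)$. Each sequence is noise-free for a fixed concept of total weight at most $H$.*

**Proof** Let $d\ge4$ be the least integer with $d^{d-3}\ge\delta^{-2}$. Let $p$ be a prime with $d^3<p\le2d^3$, and put $n=p^{d+1}$. As $\delta\to0$, we have $d=o(\ln(1/\delta))$ and $d^d=\delta^{-2-o(1)}$. So for small $\delta$, we have $p\le\ln^3(1/\delta)$ and $n\le\delta^{-7}$. Let

$$K=\left\lfloor\frac1{64\,\delta^2\ln(1/\delta)}\right\rfloor .$$

The vectors in $\{1,\dots,d\}^d$ have at most $d^3$ different squared lengths. We can therefore choose distinct $a_1,\dots,a_K$ among them with a common squared length $r$. For $l\ne j$, the integer $r-a_l\cdot a_j=\|a_l-a_j\|_2^2/2$ lies between 1 and $d^3$. It is thus nonzero modulo $p$.

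The attributes are the pairs $(x,k)\in\mathbb Z_p^d\times\mathbb Z_p$. For $z\in\{-1,+1\}^K$, define

$$\phi_j(x,k)=\cos\frac{2\pi(a_j\cdot x+k)}p,\qquad u_{x,k}=\frac1p\Bigl(1+2\delta\sum_{j=1}^Kz_j\phi_j(x,k)\Bigr).$$

Each $\phi_j$ sums to zero over $k$, so the total weight is $h=n/p$.

The lines in direction $(a_j,-r)$ partition the attributes into $h$ sets of size $p$. On each such line $\phi_j$ is constant. For $l\ne j$, the residue $a_l\cdot x+k$ takes every value once along the line, so $\phi_l$ sums to zero. The line therefore has total weight $1+2\delta z_j\phi_j$.

Round $j$ presents, in a fixed order, the lines in this direction on which $\phi_j\ge1/2$. Each gets the label $z_j$, which is correct with margin $\delta$. The fraction of lines used is $(2\lfloor p/6\rfloor+1)/p\ge1/6$. Hence $Kh/6\le G\le Kh$.

Draw $z$ uniformly. The instances within a round are disjoint, so by Lemma 2 a register-free learner makes $G/2$ expected mistakes. We must still ensure that the weights are nonnegative. By Hoeffding's inequality and a union bound, the probability that some weight lies outside $[0,2/p]$ is at most

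$$2n\exp\left(-\frac1{8\delta^2K}\right)\le2\delta\le\frac14 .$$

Condition on this event not occurring. The expected number of mistakes is still at least $G/2-G/4$, so the conditional distribution is hard.

Finally, $h(32GS+1)\le33(S+1)Kn^2\le(S+1)\delta^{-16}$. Lemma 3 now forces $KH/96$ expected mistakes, using at most $pH$ attributes. ■

These sequences are also easy without locality. Rounding every weight to the nearest multiple of $\delta/p$ preserves all labels and leaves $O(1/\delta)$ choices per weight. The Halving algorithm therefore makes $O(H\ln^4(1/\delta))$ mistakes.

## 5. Bounds on Specific Problems

### 5.1 Fixed Concepts with Two Active Attributes

Theorem 1(a) uses a shifting concept when $\lambda=2$. The next result shows that this is unavoidable.

**Theorem 10** *Consider noise-free sequences with margin $0<\delta\le1$, a fixed concept of total weight at most $H$, and Boolean instances with at most two active attributes. A deterministic register-free local learner makes at most $7H/\delta$ mistakes on all of them. Conversely, for an absolute constant $\kappa'$, if $\delta\le1/6$ and $H\ge(S+1)2^{\kappa'/\delta}$, then some distribution on these sequences forces $H/(64\delta)$ expected mistakes from every local learner with an $S$-bit register.*

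**Proof** The lower bound is Lemma 3 applied to Lemma 7(i), with $h=n$.

For the upper bound we may assume that every $u_i\le2$, since truncating weights at 2 introduces no noise. The cell of attribute $i$ holds a mark, initially off, and bounds $\ell_i\le u_i\le r_i$, initially 0 and 2. It also records whether $i$ has occurred alone with a positive label.

On the empty instance, predict $-1$, which is always correct. On a singleton, predict $-1$ unless it has been seen with label $+1$. Each mistake here identifies a new attribute of weight more than 1, so there are at most $H$ of them.

On a pair of unmarked attributes, predict $-1$, and mark both after a mistake. The pairs causing these mistakes are disjoint, and each has weight more than 1. So there are at most $H$ such mistakes and at most $2H$ marked attributes.

On any other pair, let $i$ be a marked member and $j$ the other member. Predict $+1$ exactly when $r_i+\ell_j\ge1$.

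- After a mistake with label $+1$, we have $u_j\ge1+\delta-r_i>\ell_j+\delta$. Raise $\ell_j$ by $\delta$.
- After a mistake with label $-1$, we have $u_i\le1-\delta-\ell_j\le r_i-\delta$. Lower $r_i$ by $\delta$.

The bounds remain valid. Since $\sum_j\ell_j\le H$, the first case occurs at most $H/\delta$ times. The second occurs at most $2/\delta$ times for each marked attribute. The total is at most $2H+5H/\delta\le7H/\delta$. ■

For noise-free Boolean instances, $\delta\le1/6$, and $H$ large enough for both theorems, the optimal local mistake bounds are as follows.

| | $\lambda=2$ | $\lambda\ge3$ |
|---|---|---|
| Fixed concept | $\Theta(H/\delta)$ | $\Theta(H\ln\lambda/\delta^2)$ |
| Shifting concept | $\Theta(H/\delta^2)$ | $\Theta(H\ln\lambda/\delta^2)$ |

### 5.2 Rating Systems

The same separation appears in predicting two-player matches. Suppose $n$ players have skills in $[0,1]$, opponents always differ in skill by at least $\delta$, and the stronger player always wins. Call a rating system local if it reads and changes only the records of the two players in the current match.

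**Corollary 11** *If skills are fixed, a local rating system makes at most $n/\delta$ mistakes. Let $\delta\le1/6$, $K=\lfloor1/\delta^2\rfloor$ and $n=2^K$. If skills may move by a total of $2n$, summed over all players, then there is a random tournament with $K$ matches per player in which every local rating system mispredicts each match with probability $1/2$.*

**Proof** For fixed skills, start all ratings at 0 and predict a player of higher rating, breaking ties arbitrarily. After a mistake, set the winner's rating to the loser's rating plus $\delta$. Ratings never exceed skills, and each mistake raises a rating by at least $\delta$.

For moving skills, use the schedule of Lemma 7(ii). Give player $s$ the skill $1/2+\delta f_j(\sigma)/2$ in round $j$. Opponents differ by exactly $\delta$, and the winner is the player with $s_j=z_j$. The movement and the error probability were computed in that lemma. ■

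## 6. Conclusions

For $\lambda\ge2$, $\delta\le1/6$ and sufficiently large $H$, local learners have optimal mistake bound $\Theta(H\ln\lambda/\delta^2+N/\delta)$. The logarithmic dependence on $1/\zeta$ and $1/\delta$ in the tracking Winnow bound can be removed by changing the prediction rule. Any further improvement in this range, beyond a constant factor, requires a larger shared memory or access to data that is not stored with the active attributes.

Two questions remain open. The first is how large $H$ must be for the lower bound to hold when $\lambda$ is constant. Our tight bound needs exponential size, while our polynomial-size bound needs $\ln^3(1/\delta)$ active attributes. The second is how much non-local access is needed to escape the bound. Our proofs do not cover a learner that reads a few additional cells of its own choice on each trial, for example to replay old instances.

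## References

D. Angluin. Local and global properties in networks of processors. In *STOC*, 1980.

P. Auer and M. K. Warmuth. Tracking the best disjunction. *Machine Learning*, 32(2):127–150, 1998.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4), 2004.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32(12), 1946.

B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12, 2011.

Z. Dvir, P. Gopalan, and S. Yekhanin. Matching vector codes. *SIAM Journal on Computing*, 40(4), 2011.

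K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM Journal on Computing*, 41(6), 2012.

A. J. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43:173–210, 2001.

M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1:281–309, 2001.

J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

J. Kivinen, M. K. Warmuth, and P. Auer. The Perceptron algorithm versus Winnow: linear versus logarithmic mistake bounds when few input variables are relevant. *Artificial Intelligence*, 97, 1997.

F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: lower and upper bounds. *Journal of the ACM*, 63(2), 2016.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

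A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In *COLT*, 2022.

H. B. McMahan et al. Ad click prediction: a view from the trenches. In *KDD*, 2013.

C. Mesterharm. Tracking linear-threshold concepts with Winnow. *Journal of Machine Learning Research*, 4:819–838, 2003.

S. Sabato, S. Shalev-Shwartz, N. Srebro, D. Hsu, and T. Zhang. Learning sparse low-threshold linear classifiers. *Journal of Machine Learning Research*, 16:1275–1304, 2015.

B. Wang and R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, 102(10), 2011.
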